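\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\adj}{adj}

\begin{document}
\title{An Elementary Proof of the Improved Error Bound for Maximal Volume Matrix Cross Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the cross approximation of a matrix built on an $r\times r$ submatrix of maximal volume. De Hoog and Hegland bounded its entrywise error in terms of the first $r+1$ singular values, and Allen, Lai and Shen gave a second proof. The existing proofs invert a bordered submatrix, pass to its singular values, and then appeal to interlacing. We replace these three steps by one QR factorization and the Cauchy--Schwarz inequality. The resulting proof is self-contained and uses the singular values of no matrix except the given one. It yields the full estimate, also for complex matrices and for submatrices whose volume is only locally or approximately maximal.
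\end{abstract}

\section{Introduction}

Large matrices in data analysis and scientific computing are routinely replaced by matrices of low rank. The truncated singular value decomposition (SVD) is optimal for this purpose in the spectral norm, but it is expensive and its factors mix all the rows and columns of the data. Cross approximation works with a few actual rows and columns instead.

Let $A$ be a real or complex matrix of size $m\times n$, and let $1\le r<\min\{m,n\}$. For a set $I$ of $r$ row indices and a set $J$ of $r$ column indices, write $A_{I,:}$ for the selected rows, $A_{:,J}$ for the selected columns, and $A_{I,J}$ for their intersection. We always assume that $A_{I,J}$ is nonsingular. The matrix
\begin{equation}
A_r=A_{:,J}A_{I,J}^{-1}A_{I,:}
\end{equation}
is the cross (or skeleton) approximation of $A$. It agrees with $A$ on the rows $I$ and on the columns $J$. See \cite{GTZ97,OZ18} for background and \cite{EKN26} for a survey that includes randomized choices of $I$ and $J$.

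We measure the error in the Chebyshev norm $\|A\|_C=\max_{i,j}|A_{ij}|$ and denote the singular values of $A$ by $\sigma_1(A)\ge\sigma_2(A)\ge\cdots$. The submatrix $A_{I,J}$ has maximal volume if no $r\times r$ minor of $A$ exceeds $|\det A_{I,J}|$ in modulus. The basic estimate for this choice is due to Goreinov and Tyrtyshnikov.

\begin{theorem}[cf. \cite{GT01}]\label{classic}
If $A_{I,J}$ has maximal volume, then
\begin{equation}\label{eq:classic}
\|A-A_r\|_C\le (r+1)\sigma_{r+1}(A).
\end{equation}
\end{theorem}

De Hoog and Hegland \cite{HH23} sharpened (\ref{eq:classic}) to the estimate (\ref{eq:main}) below, as a special case of a result for rectangular $A_{I,J}$. Allen, Lai and Shen \cite{ALS23} proved (\ref{eq:main}) directly. The shortest version of the argument that we know appears in a recent paper of Ullrich \cite{U26}, who extends it to Hilbert numbers. All three papers first bound the error by the singular values of a submatrix and then compare these with the singular values of $A$. In this paper we show that the singular values of the submatrix are not needed. The estimate is not new, and our contribution is the proof. Section~\ref{sec:bounds} states the results and recalls the existing argument. Section~\ref{sec:proof} contains the new one.

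\section{The improved error bounds}\label{sec:bounds}

The following is the main theorem of \cite{ALS23} (Theorem~3 there). Its right-hand side is well defined, because $A$ has rank at least $r$.

\begin{theorem}[cf. \cite{HH23,ALS23}]\label{main}
If $A_{I,J}$ has maximal volume, then
\begin{equation}\label{eq:main}
\|A-A_r\|_C\le
\frac{(r+1)\sigma_{r+1}(A)}{\sqrt{1+\sum_{k=1}^{r}\frac{\sigma_{r+1}^2(A)}{\sigma_k^2(A)}}}.
\end{equation}
\end{theorem}

When $\sigma_{r+1}(A)>0$, the bound equals $(r+1)\big(\sum_{k=1}^{r+1}\sigma_k^{-2}(A)\big)^{-1/2}$.

For comparison, we recall the existing argument in its most economical form (cf. the proof of Theorem~1 in \cite{U26}, together with Lemma~2 there for $p=q=2$). By the Schur complement formula, a nonzero entry of $A-A_r$ has the form $e=\pm\det B/\det A_{I,J}$, where $B$ is a submatrix obtained by bordering $A_{I,J}$ with one row and one column. Then, with $\|\cdot\|_F$ the Frobenius norm,
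\begin{equation}\label{eq:old}
\sum_{k=1}^{r+1}\sigma_k^{-2}(A)\le\sum_{k=1}^{r+1}\sigma_k^{-2}(B)
=\|B^{-1}\|_F^2\le\frac{(r+1)^2}{|e|^2}.
\end{equation}
The first step is the interlacing theorem for singular values \cite{T72}, which is usually derived from the Courant--Fischer minimax theorem. The second step uses the SVD of $B$ and the resulting SVD of $B^{-1}$. The third is the cofactor estimate of \cite{GT01}, in the Frobenius form introduced in \cite{HH23}. We shall keep the formula for $e$ and the cofactor estimate, proving both in place, and dispense with the first two steps.

Since a submatrix of maximal volume is hard to compute, it matters that a weaker hypothesis suffices. The next statement contains both Theorem~4 and Remark~1 of \cite{ALS23}. Its hypothesis is the local maximum volume condition of \cite{SG20}.

\begin{theorem}[cf. \cite{ALS23}]\label{local}
Let $\nu\in(0,1]$. Suppose that $|\det A_{I,J}|\ge\nu|\det A_{I',J'}|$ whenever $I'$ and $J'$ are obtained from $I$ and $J$ by exchanging at most one index in each. Then
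\begin{equation}\label{eq:local}
\|A-A_r\|_C\le
\frac{(r+1)\sigma_{r+1}(A)}{\nu\sqrt{1+\sum_{k=1}^{r}\frac{\sigma_{r+1}^2(A)}{\sigma_k^2(A)}}}.
\end{equation}
\end{theorem}

\section{Proof of Theorems~\ref{main} and \ref{local}}\label{sec:proof}

Write $\sigma_k=\sigma_k(A)$. Besides the SVD of $A$, which defines these numbers, we use two facts that hold for every square matrix, singular or not. One is the cofactor expansion $\adj(B)B=\det(B)\,\mathrm{Id}$, where $\adj(B)$ is the transposed matrix of cofactors. The other is the existence of a factorization $W=QR$ with $Q$ unitary and $R$ upper triangular.

\begin{proof}[Proof of Theorem~\ref{main}]
It suffices to bound an entry $e$ of $A-A_r$ outside the rows $I$ and the columns $J$. Permute the rows and columns so that $I=J=\{1,\dots,r\}$ and $e$ is in position $(r+1,r+1)$. Let $A=U\Sigma V^*$ be an SVD, and let $B$ and $W$ be the leading $(r+1)\times(r+1)$ blocks of $A$ and $V$, respectively.

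Subtracting $B_{:,J}A_{I,J}^{-1}A_{I,r+1}$ from the last column of $B$ turns that column into $(0,\dots,0,e)^\top$, so $\det B=e\det A_{I,J}$. The entries of $\adj(B)$ are, up to sign, $r\times r$ minors of $A$. Hence $G=\adj(B)/\det A_{I,J}$ satisfies
\begin{equation}\label{eq:G}
GB=e\,\mathrm{Id}\qquad\text{and}\qquad \|G\|_C\le1.
\end{equation}

Factor $W=QR$, let $q_1,\dots,q_{r+1}$ be the columns of $Q$, and pad $q_k$ with zeros to a unit vector $x_k$ with $n$ entries. For $l<k$ we have $(V^*x_k)_l=(W^*q_k)_l=\overline{R_{kl}}=0$. Since $Bq_k$ is a subvector of $Ax_k$, it follows that
\begin{equation}\label{eq:q}
\|Bq_k\|_2\le\|Ax_k\|_2=\|\Sigma V^*x_k\|_2\le\sigma_k .
\end{equation}

By (\ref{eq:G}), (\ref{eq:q}) and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:key}
|e|=|q_k^*GBq_k|\le\sigma_k\,\|q_k^*G\|_2,\qquad k=1,\dots,r+1.
\end{equation}
If $\sigma_{r+1}=0$, this gives $e=0$. Otherwise we divide by $\sigma_k$, square, and add:
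\begin{equation}\label{eq:sum}
|e|^2\sum_{k=1}^{r+1}\sigma_k^{-2}\le\|Q^*G\|_F^2=\|G\|_F^2\le(r+1)^2 .
\end{equation}
This is (\ref{eq:main}).
\end{proof}

\begin{remark}
The proof uses no interlacing or minimax theorem, no inverse of $B$, and no singular value or singular vector of $B$. It does not establish interlacing along the way either: the numbers $\|Bq_k\|_2$ may be smaller than $\sigma_k(B)$, and the vectors $Bq_k$ need not be orthogonal. The point is that $q^*GBq=e$ holds for \emph{every} unit vector $q$. So the basis need not diagonalize $B$, and we are free to adapt it to $A$. If the theorems behind (\ref{eq:old}) are quoted without proof, the two arguments take comparable space. The saving is that those theorems are no longer required.
\end{remark}

\begin{remark}
Testing a matrix on a vector orthogonal to its leading singular vectors is the classical device behind the Courant--Fischer theorem, and orthonormal systems adapted to a chain of subspaces occur in Wielandt's minimax principle \cite{W55}. Inequality (\ref{eq:q}) is the elementary part of these ideas. Linear dependence among leading singular coordinates is also used in the exterior algebra analysis of cross approximation in \cite{LHN26}. What we have not seen before is the derivation of (\ref{eq:main}) by pairing such a basis with the adjugate, as in (\ref{eq:key}).
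\end{remark}

\begin{remark}
The cofactor estimate that we kept is itself a special case of the theorem. Indeed, if $m=n=r+1$ and $A$ is invertible, then $G=eA^{-1}$ has last diagonal entry $1$. Thus $|e|=1/\|A^{-1}\|_C$, and (\ref{eq:main}) says exactly that $\|A^{-1}\|_F\le(r+1)\|A^{-1}\|_C$. In particular, equality holds when all entries of $A^{-1}$ are $\pm1$, as in the example of \cite[Theorem~3]{U26}.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{local}]
Every $r\times r$ submatrix of $B$ differs from $A_{I,J}$ in at most one row index and one column index. Hence (\ref{eq:G}) holds with $\|G\|_C\le1/\nu$. Inequalities (\ref{eq:q}) and (\ref{eq:key}) are unchanged, and the last bound in (\ref{eq:sum}) becomes $(r+1)^2/\nu^2$.
\end{proof}

The SVD of $A$ served only to produce the basis $q_1,\dots,q_{r+1}$. Another choice of basis gives a comparison with approximation in the Chebyshev norm, by a proof with no singular values at all. The result refines the quasioptimality bound of \cite{S10,GT11} and is also a consequence of \cite[Theorem~1]{U26}.

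\begin{corollary}
Let $A_{I,J}$ have maximal volume. For $k=1,\dots,r+1$, let $L_k$ be a matrix of rank less than $k$ with $\|A-L_k\|_C\le\delta_k$, where $\delta_k>0$. Then
\begin{equation}
\|A-A_r\|_C\le(r+1)^2\Big(\sum_{k=1}^{r+1}\delta_k^{-2}\Big)^{-1/2}.
\end{equation}
\end{corollary}

\begin{proof}
Take $e$, $B$ and $G$ as above, and let $K_k$ be the block of $L_k$ in the position of $B$. Choose unit vectors $q_{r+1},\dots,q_1$, in this order, so that $K_kq_k=0$ and $q_k$ is orthogonal to the vectors already chosen. This is possible because it imposes at most $(k-1)+(r+1-k)=r$ independent homogeneous linear conditions on $r+1$ unknowns. Then
\[
\|Bq_k\|_2=\|(B-K_k)q_k\|_2\le\|B-K_k\|_F\le(r+1)\delta_k,
\]
so (\ref{eq:key}) and (\ref{eq:sum}) hold with $(r+1)\delta_k$ in place of $\sigma_k$.
\end{proof}

\section{Conclusion and future research}

We have derived the improved error bound for maximal volume cross approximation by reading the diagonal of the identity $GB=e\,\mathrm{Id}$ in an orthonormal basis adapted to $A$. The same lines handle locally and approximately maximal volume.

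As in \cite{ALS23}, the submatrix $A_{I,J}$ was square throughout. It would be interesting to know whether the rectangular estimate of \cite{HH23} and the projective volume estimates of \cite{OZ18} have equally elementary proofs.

\begin{thebibliography}{99}

\bibitem{ALS23}
K.~Allen, M.-J.~Lai and Z.~Shen, Maximal volume matrix cross approximation for image compression and least squares solution, arXiv:2309.17403.

\bibitem{HH23}
F.~de Hoog and M.~Hegland, A note on error bounds for pseudo skeleton approximations of matrices, \emph{Linear Algebra Appl.} 669 (2023); arXiv:2107.01819.

\bibitem{EKN26}
E.~N.~W.~Epperly, D.~Kressner and Y.~Nakatsukasa, Randomized algorithms in numerical linear algebra for scientific computing, arXiv:2610.38157.

\bibitem{GT01}
S.~A.~Goreinov and E.~E.~Tyrtyshnikov, The maximal-volume concept in approximation by low-rank matrices, \emph{Contemp. Math.} 280 (2001), 47--51.

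\bibitem{GT11}
S.~A.~Goreinov and E.~E.~Tyrtyshnikov, Quasioptimality of skeleton approximation of a matrix in the Chebyshev norm, \emph{Doklady Math.} 83 (2011), 374--375.

\bibitem{GTZ97}
S.~A.~Goreinov, E.~E.~Tyrtyshnikov and N.~L.~Zamarashkin, A theory of pseudoskeleton approximations, \emph{Linear Algebra Appl.} 261 (1997), 1--21.

\bibitem{LHN26}
T.~Loe, L.~Huang and D.~Needell, A geometric view of adaptive cross approximation via exterior algebra, arXiv:2609.17947.

\bibitem{OZ18}
A.~I.~Osinsky and N.~L.~Zamarashkin, Pseudo-skeleton approximations with better accuracy estimates, \emph{Linear Algebra Appl.} 537 (2018), 221--249.

\bibitem{S10}
J.~Schneider, Error estimates for two-dimensional cross approximation, \emph{J. Approx. Theory} 162 (2010), 1685--1700.

\bibitem{SG20}
L.~Schork and J.~Gondzio, Rank revealing Gaussian elimination by the maximum volume concept, \emph{Linear Algebra Appl.} 592 (2020); arXiv:1802.02746.

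\bibitem{T72}
R.~C.~Thompson, Principal submatrices IX: Interlacing inequalities for singular values of submatrices, \emph{Linear Algebra Appl.} 5 (1972), 1--12.

\bibitem{U26}
M.~Ullrich, Skeleton approximation in the Chebyshev norm and Hilbert numbers, arXiv:2612.08098.

\bibitem{W55}
H.~Wielandt, An extremum property of sums of eigenvalues, \emph{Proc. Amer. Math. Soc.} 6 (1955), 106--110.

\end{thebibliography}
\end{document}
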